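# The Number of Mixtures Needed to Separate Nonnegative Sources with Independent Activity and Arbitrary Amplitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many mixtures are needed to separate $n$ nonnegative sources when source $i$ is active with probability $\rho_i$, independently of the others, and separation must succeed for all amplitudes on most activity patterns. If the mixing can be chosen, the answer is $M=\sum_i 2\rho_i/(1+\rho_i)$, up to $O(\sqrt M+1)$. Below this threshold every continuous mixing, linear or not, fails with every decoder. This follows from an inequality, with one free weight per source, that every separable family of patterns satisfies. Above the threshold a matrix of exponential decays succeeds by linear programming, and it does so blindly if each source has a stand-alone peak. For large $n$, a second construction with at most $M+\eta n$ mixtures is stable, with constants depending only on $\eta$. For signed sources with a common activity $\rho$ and fair random signs, the threshold for continuous, possibly nonlinear mixing is $(2\rho-\rho^2)n$.

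## 1. Introduction

This paper concerns the fundamental limit of underdetermined blind source separation (uBSS) for nonnegative data. The model is

$$X=AS,\tag{1.1}$$

where the rows of $X\in\mathbb R^{m\times p}$ are the observed mixtures, the rows of $S\in\mathbb R^{n\times p}$ are nonnegative sources, and $A$ is the mixing matrix. When $m<n$, separation is possible only if the overlap of the sources is restricted. We ask how small $m$ can be for given overlap statistics.

Naanaa and Nuzillard [13] treated $m\ge n$ under the assumption that every source has a stand-alone peak. Sun and Xin [19] found that one extra source can be separated with as many as $m-1$ sources active at once, whatever their amplitudes, if one column of $A$ is a positive combination of the others. Nadisic et al. [14] recover several such columns. The overlap in [19] is about twice what the usual sparse uniqueness theory allows. For more sources some patterns must be given up, and the question becomes how much of this gain survives.

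Three benchmarks are known.

- All nonnegative vectors with $k$ active entries can be recovered from $2k+1$ mixtures [6, 8].
- For a Gaussian matrix, $\ell_1$ minimization recovers all amplitudes on most supports up to the weak threshold of Donoho and Tanner [6]. At $m/n=1/2$ this is $k\approx0.558m$.
- If the amplitudes are also random, and some amplitudes may fail, about $k$ mixtures suffice [20].

We keep the requirement of the second benchmark and optimize over all continuous mixings and all decoders. For independent activities $\rho_1,\dots,\rho_n$, we prove that the threshold is

$$M=\sum_{i=1}^n\frac{2\rho_i}{1+\rho_i}.\tag{1.2}$$

It is attained by a nonnegative linear mixing and a linear program, so neither nonlinear sensing nor exhaustive search lowers it. For equal activities and $m/n=\delta$, formula (1.2) reads $k/m=1/(2-\delta)$. This equals $2/3$ at $\delta=1/2$. It tends to the classical value $1/2$ as $\delta\to0$, and to the value $1$ of Sun and Xin as $\delta\to1$.

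The main work is the lower bound, whose closest antecedents are in combinatorial topology. McMullen [12] showed that cyclic polytopes have the most faces. Adiprasito [1], completing a program of Kalai and Sarkaria [11], bounded the face numbers of piecewise linearly embedded complexes. The recent preprint [16, Theorem 8.3] bounds the number of top faces of an $a$-dimensional complex assuming only that its mod two van Kampen class in $\mathbb R^{2a}$ vanishes. For equal activities and linear mixing, our threshold could also be extracted from the theory in [1, 11], although we have not seen it stated.

Face numbers do not record which sources occur in a pattern. Our Theorem 3.1 gives each source its own weight, has no error term, and holds for every continuous mixing. To our knowledge it is new even for convex polytopes. Its proof is self-contained apart from standard facts. It borrows the use of generic coefficients in characteristic two from Papadakis and Petrotou [17] (see also [2, 16]), and the use of reverse lexicographic bases from algebraic shifting [11].

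Section 2 defines separability and gives examples. Section 3 proves the lower bound, and section 4 gives the matching mixing matrix and separation method. Section 5 treats noise. Section 6 covers a fixed number of active sources and signed sources, and section 7 concludes.

## 2. Overlap patterns and examples

A *pattern* is a subset of $[n]=\{1,\dots,n\}$, listing the sources that may be active in one sample. Amplitudes are arbitrary and may vanish. We therefore define a *pattern family* to be a nonempty collection $K$ of patterns that is closed under taking subsets. Its signals form the set

$$\Sigma_K=\{s\in\mathbb R^n: s\ge0,\ \operatorname{supp}s\in K\}.$$

**Definition.** The family $K$ is *$m$-separable* if there is a continuous injective map $F:\Sigma_K\to\mathbb R^m$.

If any method, blind or not, recovers every signal of $\Sigma_K$ from $m$ continuous mixtures, then $K$ is $m$-separable. For instance, the supports on which nonnegative $\ell_1$ minimization succeeds for a given $m\times n$ matrix form an $m$-separable family.

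Fix $\rho_1,\dots,\rho_n\in(0,1)$. Throughout, $T$ is the random pattern that contains each $i$ independently with probability $\rho_i$, and $M$ is given by (1.2). The statements about blind recovery also use the condition of [13].

**Assumption NNA.** Every unit vector $e_i$ has a positive multiple among the columns of $S$.

*Example 1* [19]. Let $n=m+1$, and let the last column of $A$ be a positive combination of the other $m$ independent columns. The kernel of $A$ is spanned by a vector with $m$ positive entries. If $As=As'$ for distinct $s,s'\ge0$, then one of the two has at least $m$ positive entries. Hence the patterns of size at most $m-1$ form an $m$-separable family.

*Example 2.* Let $(m,n)=(3,5)$. A matrix that separated all patterns of size two would draw the complete graph on five vertices on a sphere without crossings. This is impossible, so some pair must be given up.

In general, then, we want to know how large $\mathbb P(T\in K)$ can be when $K$ is $m$-separable.

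## 3. The weighted overlap inequality

The basic result limits the overlap that a separable family can contain.

**Theorem 3.1.** *If $K$ is $m$-separable, then for all $\rho_1,\dots,\rho_n\in(0,1)$,*

$$\sum_{i=1}^n\frac{2}{1+\rho_i}\,\mathbb P(i\in T\mid T\in K)\le m.\tag{3.1}$$

A dimension count gives (3.1) with every weight $2/(1+\rho_i)$ replaced by $1$. The larger weights give the sharp threshold.

**Corollary 3.2.** *If $K$ is $m$-separable and $m\le M$, then*

$$\mathbb P(T\in K)\le\exp\Big(-\frac{(M-m)^2}{4M}\Big).$$

*Proof.* Put $U=\sum_{i\in T}2/(1+\rho_i)$, so that $\mathbb EU=M$. Every weight is at most $2$, and $e^{-a}\le1-a+a^2/2$ for $a\ge0$. Thus $\mathbb Ee^{-uU}\le e^{-uM+u^2M}$ for $u\ge0$. Jensen's inequality and (3.1) give $\mathbb Ee^{-uU}\ge\mathbb P(T\in K)e^{-um}$. Take $u=(M-m)/(2M)$. ∎

We prove Theorem 3.1 in three steps. We first recall a parity obstruction to separability. We then produce such an obstruction from any polynomial that lies outside a certain ideal. Finally, a count of monomials supplies this polynomial for many copies of $K$.

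### 3.1. A parity obstruction

Let $L$ be a pattern family on a finite ordered set $V$. A *cell* is a pair $(\sigma,\tau)$ of disjoint members of $L$, and its *size* is $|\sigma|+|\tau|$. Its *word* is obtained by reading $\sigma\cup\tau$ in increasing order, writing $+$ for elements of $\sigma$ and $-$ for elements of $\tau$. The cells are the faces of the simplicial complex

$$Y=\{h\in\mathbb R^V:\|h\|_1=1,\ h^+\in\Sigma_L,\ h^-\in\Sigma_L\},$$

where $h^\pm$ are the positive and negative parts of $h$.

We use chains over a field of characteristic two and include the empty cell. The boundary $\partial$ of a cell is the sum of the cells obtained by deleting one element. The involution $\iota$ exchanges $\sigma$ and $\tau$. Let $a_r$ be the cochain that equals $1$ on the cells of size $r$ with word $+-+\cdots$, and $0$ on all other cells.

The following is a standard form of Ky Fan's lemma [7]. We include its proof.

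**Lemma 3.3.** *Let $z$ be a chain of cells of size $D$ with $\partial z=0$, $\iota z=z$, and $a_D(z)\ne0$. If $L$ is $m$-separable, then $m\ge D$.*

*Proof.* Call a sequence of cochains $a'_0,a'_1,\dots$ *admissible* if $a'_0$ equals $1$ on the empty cell and

$$a'_{r-1}\circ\partial=a'_r+a'_r\circ\iota\qquad(r\ge1).$$

The sequence $(a_r)$ is admissible. Indeed, an alternating word has exactly one deletion that produces $+-+\cdots$. A nonalternating word has no such deletion unless it arises from $+-+\cdots$ by doubling a letter, and then it has two.

The number $a'_D(z)$ is the same for every admissible sequence. To see this, note that $\iota$ fixes no nonempty cell, so for $D\ge1$ we can write $z=\zeta+\iota\zeta$. Then $\partial\zeta$ is again an $\iota$-invariant cycle, and $a'_D(z)=a'_{D-1}(\partial\zeta)$. After $D$ steps we reach a multiple of the empty cell, on which all admissible sequences agree.

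Now let $F:\Sigma_L\to\mathbb R^m$ be continuous and injective. The map $h\mapsto F(h^+)-F(h^-)$ is odd and has no zero on $Y$. After normalization it maps $Y$ to the boundary of the $m$-dimensional cross-polytope. Equivariant simplicial approximation gives a chain map that commutes with $\iota$ and preserves the empty cell.

Pull back the cochains $a_r$ of the cross-polytope along this chain map. The result is an admissible sequence on $Y$ that vanishes for $r>m$. Hence $D>m$ would force $a_D(z)=0$. ∎

### 3.2. From polynomials to cycles

Split $V$ into blocks $V_1,\dots,V_n$. Choose integers $d_i\ge0$, and put $d=\sum d_i$ and $D=2d$. Assign $2d_i$ of the indices $r\in[D]$ to block $i$.

Let $\Theta=(\theta_{rv})$ be the $D\times|V|$ matrix whose entries are independent indeterminates when $r$ and $v$ belong to the same block, and zero otherwise. Let $\mathbb F$ be the field of rational functions in these indeterminates over $\mathbb F_2$. In the polynomial ring $\mathbb F[y]=\mathbb F[y_v:v\in V]$, write $y^\sigma=\prod_{v\in\sigma}y_v$ and define

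$$\ell_r=\sum_v\theta_{rv}y_v,\qquad I=(y^\sigma:\sigma\notin L),\qquad J=I+(\ell_1,\dots,\ell_D).$$

The *multidegree* of a monomial lists its degrees in the $n$ blocks. Both ideals are homogeneous for this grading.

**Lemma 3.4.** *Suppose that some polynomial of multidegree $(d_1,\dots,d_n)$ lies outside $J$. If $L$ is $m$-separable, then $m\ge D$.*

We claim no novelty for the case of one block; compare [1, 16]. With several blocks, $\Theta$ is far from generic. This is what will let each source carry its own weight.

*Proof.* We may assume $D>0$. Choose a linear functional $\varphi$ on $\mathbb F[y]$ that vanishes on $J$ but not on some monomial of multidegree $(d_1,\dots,d_n)$. Define

$$z=\sum_{\sigma,\tau}\varphi(y^\sigma)\,\varphi(y^\tau)\,\det\Theta_{\sigma\cup\tau}\cdot(\sigma,\tau),$$

where $\sigma,\tau$ run over disjoint sets of size $d$ and the subscript selects columns. Since $\varphi$ vanishes on $I$, only cells of $Y$ occur. Clearly $\iota z=z$.

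*The chain $z$ is a cycle.* Let $(\pi,\tau)$ be a cell with $|\pi|=d-1$ and $|\tau|=d$. Its coefficient in $\partial z$ is

$$\varphi(y^\tau)\sum_{v\in V}\varphi(y^\pi y_v)\det(\Theta_v,\Theta_\pi,\Theta_\tau).$$

Here we may sum over all $v$ because a repeated column makes the determinant zero. Expanding along the column $\Theta_v$ turns the sum into a linear combination of the values $\varphi(y^\pi\ell_r)$, which vanish. The cells $(\tau,\pi)$ are handled by symmetry.

By Lemma 3.3, it remains to prove $a_D(z)\ne0$.

*Expression as a Pfaffian.* Take a second set of variables $y'_v$, and define a linear functional on $\mathbb F[y,y']$ by $\Phi(y^\alpha y'^\beta)=\varphi(y^\alpha)\varphi(y^\beta)$. Let $\Gamma$ be the alternating matrix with $\Gamma_{vw}=y_vy'_w$ for $v<w$.

In characteristic two, a Pfaffian is the sum, over perfect matchings, of the products of the matched entries. For $W=\{v_1<\dots<v_D\}$ we claim that

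$$\operatorname{Pf}\Gamma_{W,W}=y_{v_1}y'_{v_2}\cdots y_{v_{D-1}}y'_{v_D}.\tag{3.2}$$

The coefficient of $y^\sigma y'^\tau$ counts the ways to match each element of $\tau$ to an earlier element of $\sigma$. Read $W$ from left to right. The count is the product, over the elements of $\tau$, of the number of elements of $\sigma$ then waiting for a partner. If a matching exists and this number ever reaches two, then the product has a factor two, because the number must return to zero in unit steps. So the count is odd only for the word $+-+\cdots$. This proves (3.2).

The minor summation formula [10] states that, for any alternating $\Gamma$,

$$\operatorname{Pf}(\Theta\Gamma\Theta^{\mathsf T})=\sum_{|W|=D}\operatorname{Pf}\Gamma_{W,W}\,\det\Theta_W .$$

With $\Omega=\Theta\Gamma\Theta^{\mathsf T}$ we therefore have $a_D(z)=\Phi(\operatorname{Pf}\Omega)$.

*Evaluation of the Pfaffian.* Let a bar denote the exchange of $y$ and $y'$. Put

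$$H_{qr}=\sum_{v<w}\theta_{qv}\theta_{rw}\,y_vy'_w,\qquad G_{qr}=\sum_v\theta_{qv}\theta_{rv}\,y_vy'_v.$$

Then $\Omega_{qr}=H_{qr}+H_{rq}$ and $\ell_r(y)\ell_q(y')=H_{rq}+G_{qr}+\overline{H}_{qr}$. Hence

$$\Omega_{qr}=G_{qr}+(H_{qr}+\overline{H}_{qr})+\ell_r(y)\ell_q(y').\tag{3.3}$$

Substitute (3.3) into $\operatorname{Pf}\Omega$ and expand. The functional $\Phi$ annihilates every term that contains a factor $\ell_r(y)$. In the remaining terms, all factors are invariant under the bar. If one of them is $H_{qr}+\overline H_{qr}$, then the term has the form $f+\bar f$, and $\Phi(f+\bar f)=2\Phi(f)=0$.

Only the products of the $G_{qr}$ survive. Expanding them gives

$$a_D(z)=\sum_{c}\varphi\big(y^{\alpha(c)}\big)^2\prod_{r=1}^D\theta_{r,c(r)}.\tag{3.4}$$

Here $c$ runs over the maps $[D]\to V$ whose fibers all have even size, and $\alpha(c)_v=|c^{-1}(v)|/2$. Each such $c$ arises once for every perfect matching on whose pairs it is constant. The number of these matchings is $\prod_v(2\alpha(c)_v-1)!!$, which is odd.

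The nonzero products $\prod_r\theta_{r,c(r)}$ are distinct squarefree monomials in the indeterminates. They are linearly independent over the subfield of squares of $\mathbb F$, as one sees by clearing denominators and comparing exponents modulo two. So (3.4) can vanish only if every term vanishes.

By the choice of $\varphi$, some monomial $y^\alpha$ of multidegree $(d_1,\dots,d_n)$ has $\varphi(y^\alpha)\ne0$. Block $i$ has exactly $2d_i$ rows, so there is a map $c$ that respects the blocks and has $\alpha(c)=\alpha$. Its term in (3.4) is nonzero. Thus $a_D(z)\ne0$. ∎

### 3.3. Proof of Theorem 3.1

Write $\mu_i=\mathbb P(i\in T\mid T\in K)$. Deleting $i$ maps the members of $K$ that contain $i$ injectively to those that do not, and multiplies their probabilities by $(1-\rho_i)/\rho_i$. Hence $\mu_i\le\rho_i$.

Fix $\eta\in(0,1)$ and let $N\to\infty$. On $V=[n]\times[N]$, let $L$ consist of the sets whose part in each of the $N$ copies of $[n]$ belongs to $K$. Applying $F$ to each copy shows that $L$ is $Nm$-separable. We use section 3.2 with

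$$V_i=\{i\}\times[N],\qquad d_i=\Big\lfloor\frac{(1-\eta)N\mu_i}{1+\rho_i}\Big\rfloor .$$

Note that $2d_i\le N$. We will show that the hypothesis of Lemma 3.4 holds for large $N$, by comparing two bases of $R=\mathbb F[y]/I$. Give a basis element of multidegree $(q_1,\dots,q_n)$ the weight $\prod_i\rho_i^{q_i}$.

*The first basis* consists of the monomials in $y$ whose support lies in $L$. Draw one with probability proportional to its weight. Its parts in the $N$ copies are independent and identically distributed. In each copy, the support has the law of $T$ conditioned on $T\in K$. Given that $i$ is in the support, its exponent has mean $1/(1-\rho_i)$. By the law of large numbers, the degree in block $i$ satisfies

$$q_i=\frac{N\mu_i}{1-\rho_i}+o(N)\quad\text{in probability}.\tag{3.5}$$

*For the second basis*, complete the $2d_i$ independent forms $\ell_r$ of block $i$ to a basis of the linear forms in that block. Use all these forms as new variables. Order monomials by the graded reverse lexicographic order in which $\ell_1,\dots,\ell_D$ are the smallest variables.

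Call a monomial in the new variables *standard* if it is not the leading monomial of an element of $I$. The standard monomials form a basis of $R$, and every divisor of a standard monomial is standard. Both bases are homogeneous for the multigrading, so they have equally many elements in each multidegree. Therefore (3.5) also holds for a standard monomial drawn with probability proportional to its weight.

Consider the exponent of one new variable of block $i$ in this random monomial. Given all other exponents, its allowed values form an initial segment of the nonnegative integers. Its conditional law is the geometric law $\mathbb P(a)=(1-\rho_i)\rho_i^a$ conditioned on that segment, so it is stochastically dominated by the geometric law. By averaging, the same domination holds given any subset of the other exponents.

Reveal the exponents of the forms $\ell_r$ of block $i$ one at a time. Their sum is dominated by a sum of $2d_i$ independent geometric variables. It is therefore at most $2d_i\rho_i/(1-\rho_i)+o(N)$ in probability. Subtracting this from (3.5), the degree in the other variables of block $i$ is at least

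$$\frac{N\mu_i-2d_i\rho_i}{1-\rho_i}-o(N)\ \ge\ d_i+\frac{\eta N\mu_i}{1-\rho_i}-o(N).$$

If $\mu_i=0$, then $d_i=0$. Thus, with probability tending to one, this degree is at least $d_i$ in all $n$ blocks at once. Passing to a divisor, we obtain a standard monomial $f$ of multidegree $(d_1,\dots,d_n)$ that contains no $\ell_r$.

This monomial lies outside $J$. Otherwise $f+g\in I$ for some $g\in(\ell_1,\dots,\ell_D)$ that is homogeneous of the same degree. In our order, every monomial of $g$ is smaller than $f$. Then $f$ would be the leading monomial of an element of $I$, a contradiction.

Lemma 3.4 now gives $Nm\ge2\sum_id_i$. Divide by $N$, let $N\to\infty$, and then let $\eta\to0$. This proves (3.1). ∎

## 4. Optimal mixing and a uBSS method

Number the sources so that $\rho_1\ge\dots\ge\rho_n$. Choose $0<\lambda_1<\dots<\lambda_n\le1$ and set

$$A_{ri}=\lambda_i^{\,r-1},\qquad r=1,\dots,m.\tag{4.1}$$

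Each column is a sampled exponential decay, as in idealized relaxation and diffusion experiments in NMR. Let $\nu(T)$ be the largest size of a subset of $T$ with no two consecutive elements, and define the pattern family

$$K_m=\{T:2\nu(T)<m\}.$$

**Theorem 4.1.** *Let the sources be ordered as above, and let $A$ be given by (4.1).*

(a) *Every $s\in\Sigma_{K_m}$ is the only nonnegative solution $s'$ of $As'=As$. In particular, $K_m$ is $m$-separable.*

(b) *If $m\ge M+1$, then*
$$\mathbb P(T\in K_m)\ge1-\exp\Big(-\frac{(m-M-1)^2}{4m}\Big).$$

(c) *Let $m\ge3$, and let $X=AS=A'S'$ be two nonnegative factorizations with $n$ sources, both satisfying NNA. After scaling and permutation, $A'=A$, and $S'$ agrees with $S$ in every column of $S$ whose support belongs to $K_m$.*

Together with Corollary 3.2, this locates the threshold. For any fixed success probability in $(0,1)$, the least possible number of mixtures is $M+O(\sqrt M+1)$. The implied constant depends only on that probability.

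### 4.1. Recovery of the sources

Scan $T$ from left to right, and select $i\in T$ whenever $i-1$ was not selected. This picks $\nu(T)$ elements. The pairs $\{i,i+1\}$ with $i$ selected are disjoint and cover $T$. The next lemma is Gale's evenness argument [9].

**Lemma 4.2.** *If $T\in K_m$, $Ah=0$, and $h_i\ge0$ for all $i\notin T$, then $h=0$.*

*Proof.* Add a node $\lambda_{n+1}>\lambda_n$. Let $P(\lambda)$ be the product of $(\lambda-\lambda_i)(\lambda-\lambda_{i+1})$ over the selected $i$. This polynomial vanishes at the covered nodes and is positive at all other nodes. Its degree is less than $m$, so $\sum_iP(\lambda_i)h_i=0$.

Every term of this sum is nonnegative. Hence $h$ is supported on the covered indices, of which there are fewer than $m$. The corresponding Vandermonde columns are independent, so $h=0$. ∎

*Proof of Theorem 4.1(a) and (b).* For (a), apply Lemma 4.2 to $h=s'-s$.

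For (b), let $\pi_i$ be the probability that $i$ is selected, with $\pi_0=0$. Then $\pi_i=\rho_i(1-\pi_{i-1})$. With $g_i=\rho_i/(1+\rho_i)$, this is the same as

$$\pi_i=g_i+g_i(\pi_i-\pi_{i-1}).$$

Put $g_{n+1}=0$ and sum by parts. Since the $g_i$ are nonincreasing,

$$\mathbb E\nu=\sum_ig_i+\sum_i\pi_i(g_i-g_{i+1})\le\frac M2+g_1\le\frac{M+1}2 .$$

The differences $\nu(T)-\nu(T\setminus\{i\})$ lie in $[0,1]$. Their sum is at most $\nu(T)$, since only the elements of a fixed maximum subset can contribute. For functions of independent variables with these two properties, the self-bounding inequality [5, Theorem 6.12] gives

$$\mathbb P(\nu\ge\mathbb E\nu+t)\le\exp\Big(-\frac{t^2}{2\mathbb E\nu+2t/3}\Big),\qquad t\ge0.$$

Take $t=m/2-\mathbb E\nu\ge(m-M-1)/2$. The denominator is at most $m$, and (b) follows. ∎

### 4.2. Recovery of the mixing matrix

*Proof of Theorem 4.1(c).* For $m\ge3$, every singleton belongs to $K_m$. By (a), no column of $A$ is a nonnegative combination of the others. So the pointed cone generated by $A$ has exactly $n$ extreme rays.

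By NNA, the columns of $X$, of $A$, and of $A'$ generate the same cone. The $n$ columns of $A'$ must therefore represent these $n$ rays. The statement about $S'$ now follows from (a). ∎

This gives a blind method that uses only linear programs.

1. Discard the zero columns of $X$, normalize the others, and remove repetitions.
2. As in [13], keep the columns that are not nonnegative combinations of the others. They form $\hat A$.
3. For each original column $X^j$, find $s\ge0$ with $\hat As=X^j$.

*Remarks.*

i. No $\ell_1$ objective is needed in step 3, because for patterns in $K_m$ the feasible set is a single point.

ii. Unequal activities reduce the cost. If all $\rho_i=1/2$, then $M=2n/3$. If half of them equal $0.9$ and half equal $0.1$, the mean overlap is the same, but $M\approx0.565n$.

## 5. Robustness

The matrix (4.1) is badly conditioned for large $n$. We now show that the threshold can also be approached with stability constants that do not depend on $n$. As in concatenated coding, we use many small optimal systems and one outer system that repairs their rare failures.

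**Theorem 5.1.** *For each $\eta\in(0,1)$ there is $C\ge1$ with the following property. For all $n\ge C$ and all activities $\rho_1,\dots,\rho_n$, there are a nonnegative matrix $A$ with unit column sums and at most $M+\eta n$ rows, and a pattern family $K$ containing all singletons, such that $\mathbb P(T\in K)\ge1-e^{-n/C}$ and*

$$\|s'-s\|_1\le C\,\|A(s'-s)\|_1\qquad\text{for all }s\in\Sigma_K,\ s'\ge0.\tag{5.1}$$

*Proof.* We use the following fact about expander matrices [4]. There is an absolute constant $c_0$ such that, for $1\le k\le n/2$, some nonnegative matrix $Q$ with $n$ columns, unit column sums, and at most $c_0k\ln(n/k)$ rows satisfies $\|Qv\|_1\ge\frac12\|v\|_1$ for all $v$ with at most $k$ nonzero entries.

Choose an integer $b\ge8/\eta$ so large that $\gamma=e^{-\eta^2b/64}$ satisfies $2\gamma\le1/e$ and $2c_0\gamma\ln(1/(2\gamma))\le\eta/4$. Sort the sources by decreasing activity and cut them into consecutive groups of size $b$. The fewer than $b$ remaining sources are measured individually.

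For a group $\beta$, let $M_\beta$ be its part of the sum (1.2), and put

$$m_\beta=\min\{b,\ \lceil M_\beta+1+\eta b/4\rceil\}.$$

Then $3\le m_\beta\le M_\beta+\eta b/2$. Mix this group by (4.1), with $m_\beta$ rows and nodes $1/b,2/b,\dots,1$, and scale the columns to have sum one. Let $B$ be the resulting block diagonal matrix. Take $Q$ as above with $k=\lfloor2\gamma n\rfloor$, and set

$$A=\frac12\begin{pmatrix}B\\Q\end{pmatrix}.$$

For $n$ large in terms of $\eta$, the number of rows is at most $M+\eta n/2+b+\eta n/4\le M+\eta n$.

Call $\beta$ *bad* for $T$ if $m_\beta<b$ and $2\nu(T\cap\beta)\ge m_\beta$. The groups are bad independently, each with probability at most $\gamma$ by Theorem 4.1(b). Let $K$ consist of the patterns with at most $2\gamma n/b$ bad groups. This is a pattern family containing all singletons. By Hoeffding's inequality, $\mathbb P(T\notin K)\le e^{-2\gamma^2n/b}$.

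Let $s\in\Sigma_K$, $s'\ge0$, and $h=s'-s$. Then $h$ is nonnegative outside $T=\operatorname{supp}s$. If $\beta$ is not bad, the closed cone of vectors on $\beta$ that are nonnegative outside $T$ meets the kernel of the block $B_\beta$ only at zero. This follows from Lemma 4.2, or from invertibility if $m_\beta=b$. Compactness then gives

$$\|h_\beta\|_1\le C_1\|B_\beta h_\beta\|_1 .$$

There are finitely many possible blocks and patterns, so $C_1\ge1$ can be chosen to depend only on $b$.

Write $h=h'+h''$, where $h''$ is the part on the bad groups. Then $\|h'\|_1\le C_1\|Bh\|_1$. Since $h''$ has at most $k$ nonzero entries,

$$\|h''\|_1\le2\|Qh''\|_1\le2\|Qh\|_1+2\|h'\|_1 .$$

Hence $\|h\|_1\le3C_1\|Bh\|_1+2\|Qh\|_1\le6C_1\|Ah\|_1$. A sufficiently large $C=C(\eta)$ satisfies all the claims. ∎

Inequality (5.1) also makes blind separation stable. The selection rule in the next proof is that of Arora, Ge, Kannan, and Moitra [3].

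**Corollary 5.2.** *Let $A$, $K$, and $C$ be as in Theorem 5.1, and let $X=AS+Z$. Suppose that $S$ satisfies NNA and that its columns lie in $\Sigma_K$ and sum to one. Suppose also that every column of $Z$ has $\ell_1$ norm at most $\epsilon<1/(14C^2)$. Given $X$, $C$, and $\epsilon$, polynomially many linear programs recover $A$ and $S$ up to a permutation of the sources, with columnwise $\ell_1$ errors at most $7C\epsilon$ and $16C^2\epsilon$, respectively.*

*Proof.* All distances are in $\ell_1$. Call two data columns *far* if their distance exceeds $(4C+2)\epsilon$. Call $X^j$ *exposed* if its distance from the convex hull of the columns far from it exceeds $2\epsilon$; the distance from the empty set is infinite. Put $\kappa=(4C+3)\epsilon\le7C\epsilon$.

Every exposed column is within $\kappa$ of a column of $A$. Otherwise it would be far from all stand-alone columns, and their convex combination with coefficients $S^j$ is within $2\epsilon$ of it.

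Every stand-alone column is exposed. Suppose that $S^j=e_i$ and that a convex combination of far columns is within $2\epsilon$ of $X^j$. The same combination $s'$ of source columns satisfies $\|A(s'-e_i)\|_1\le4\epsilon$. By (5.1), $\|s'-e_i\|_1\le4C\epsilon$. On the other hand, each far column $X^l$ has

$$\|S^l-e_i\|_1\ge\|A(S^l-e_i)\|_1>4C\epsilon .$$

This is a contradiction, because $\|s-e_i\|_1=2(1-s_i)$ is affine on the unit simplex.

By (5.1), distinct columns of $A$ are at least $2/C>4\kappa$ apart. So two exposed columns approximate the same column of $A$ exactly when their distance is at most $2\kappa$. Choosing one from each of the $n$ classes gives $\hat A$, with columnwise error at most $\kappa$.

Finally, let $\hat s$ minimize $\|\hat As-X^j\|_1$ over the unit simplex. The minimum is at most $\kappa+\epsilon$, so $\|A(\hat s-S^j)\|_1\le2\kappa+2\epsilon\le16C\epsilon$. Apply (5.1). ∎

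Since $A$ does not increase $\ell_1$ norms, small source entries outside the dominant ones can be moved into $Z$. The corollary thus also covers a quantitative form of the relaxed overlap condition that [19] considers for NMR spectra.

## 6. Extension to other source models

### 6.1. A fixed number of active sources

**Corollary 6.1.** *Let $n\to\infty$ with $k/n\to\rho\in(0,1)$ and $m/n\to\delta$. If $\delta<2\rho/(1+\rho)$, then every $m$-separable family contains a vanishing fraction of the $k$-element patterns. If $\delta>2\rho/(1+\rho)$, then $K_m$ contains a fraction tending to one.*

*Proof.* Let $\phi_k$ be the fraction of $k$-element patterns in a family $K$. It is nonincreasing in $k$, because $K$ is closed under subsets. For any common activity $\rho'$ we thus have

$$\phi_k\,\mathbb P(|T|\le k)\le\mathbb P(T\in K)\le\phi_k+\mathbb P(|T|<k).$$

For the first claim, take $\rho'$ slightly below $\rho$ and use Corollary 3.2. For the second, take $\rho'$ slightly above $\rho$ and use Theorem 4.1(b). ∎

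### 6.2. Signed sources

Suppose now that each source is independently positive, negative, or zero, with probabilities $\rho/2$, $\rho/2$, and $1-\rho$. The random pattern $T$ is then a subset of $\{\pm1,\dots,\pm n\}$ that contains no opposite pair.

For a family $K$ of such patterns, the map $s\mapsto(s^+,s^-)$ is a homeomorphism from its signed signals onto $\Sigma_K\subset\mathbb R^{2n}$. Separability is defined as before.

**Theorem 6.2.** *Fix $\rho\in(0,1)$, and let $n\to\infty$ with $m/n\to\delta$. The maximum of $\mathbb P(T\in K)$ over $m$-separable families of signed patterns tends to $0$ if $\delta<2\rho-\rho^2$, and to $1$ if $\delta>2\rho-\rho^2$. The mixing is allowed to be nonlinear.*

*Proof.* Put $t=\rho/(2-\rho)$. A signed pattern $\sigma$ has probability

$$\Big(\frac{1-t}{1+t}\Big)^n\Big(\frac t{1-t}\Big)^{|\sigma|}.\tag{6.1}$$

Conditioned on $K$, this law coincides with that of $2n$ independent sources of activity $t$ conditioned on $K$. Since $2/(1+t)=2-\rho$, Theorem 3.1 gives

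$$(2-\rho)\,\mathbb E\big(|T|\ \big|\ T\in K\big)\le m.$$

The proof of Corollary 3.2, with $U=(2-\rho)|T|$, yields the first claim.

For the second claim we may assume $3\le m\le n$. Novik and Zheng [15, Theorem 3.8] construct a family $K$ of signed patterns that triangulates an $(m-1)$-sphere and contains every signed pattern of size at most $\lfloor m/2\rfloor$. The cone $\Sigma_K$ is homeomorphic to $\mathbb R^m$, so $K$ is $m$-separable.

For any triangulated $(m-1)$-sphere, the polynomial $h$ defined by

$$\sum_{\sigma\in K}\Big(\frac x{1-x}\Big)^{|\sigma|}=\frac{h(x)}{(1-x)^m}$$

has nonnegative coefficients [18]. For our $K$, the left side agrees with $(1+x)^n/(1-x)^n$ through degree $\lfloor m/2\rfloor$. So $h(x)$ agrees with $\psi(x)=(1+x)^n/(1-x)^{n-m}$ through that degree. By (6.1),

$$\mathbb P(T\in K)=\frac{h(t)}{\psi(t)}\ge\mathbb P(\xi\le m/2),$$

where $\xi$ has generating function $\psi(tx)/\psi(t)$.

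The variable $\xi$ is a sum of $n$ Bernoulli and $n-m$ geometric variables, all independent. Its variance is $O(n)$, and

$$\frac m2-\mathbb E\xi=\frac m2-\frac{nt}{1+t}-\frac{(n-m)t}{1-t}=\frac{m-(2\rho-\rho^2)n}{2(1-\rho)}.$$

Chebyshev's inequality completes the proof. ∎

## 7. Concluding remarks

When nonnegative sources are active independently and their amplitudes are arbitrary, a source of activity $\rho$ costs $2\rho/(1+\rho)$ mixtures, and these costs add up to an error $O(\sqrt M+1)$. No continuous mixing does better. Exponential decays ordered by activity attain the threshold, and stand-alone peaks make the separation blind without raising it. Stability independent of $n$ costs an arbitrarily small number of mixtures per source.

The lower bound applies to every mixing, but the matching constructions are designed, and a mixing matrix supplied by an experiment may need more rows. Two questions remain open. We have not determined the best dependence of $C$ on $\eta$ in Theorem 5.1. We also do not know whether linear mixing attains the signed threshold of Theorem 6.2.
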